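\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}

\title{A short proof that latent causal graphs are identifiable\\from unknown interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Jiang and Aragam: a maximal measurement model without imaginary subsets is determined, up to reversals of isolated edges, by one unknown hard intervention per latent variable, and conditional independence cannot orient isolated edges. The proof reads the model directly from the marginal dependency graphs. The latent variables are the maximal cliques of the intersection of these graphs, and the latent edges are found by checking whether one neighborhood contains another under all but one intervention. This single test replaces the skeleton and orientation algorithms of the original argument. It also repairs that argument, whose adjacency criterion fails on an example with five latent variables.
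\end{abstract}

\section{Introduction}

In causal representation learning, the variables of interest are hidden and we see only their noisy effects. Experiments help to reveal how the hidden variables influence one another, but an experiment on a hidden variable does not come labeled with its target. \citet[Theorem~3.4]{jiang2023} found graphical conditions under which such unlabeled experiments determine the causal graph, with no parametric assumptions and no knowledge of the number of latents.

Their proof sorts subsets of the observed variables into several kinds, learns the latent skeleton with one algorithm, and orients it with a second algorithm that is analyzed through the theory of Markov equivalence. A study of active subgraphs then shows that the remaining edges cannot be oriented. This paper asks:
\begin{quote}
\emph{Can the latent graph be read off from the observed dependencies by one direct rule?}
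\end{quote}
It can. Anything that shares an ancestor with a parent also shares one with its child, unless we intervene on the child. In a maximal model this observation has an almost exact converse, and the exception accounts for the isolated edges.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,semithick,lat/.style={draw,rectangle,minimum size=7mm}]
\node[lat] (t) at (0,0) {$t$};
\node[lat] (a) at (2,0) {$a$};
\node[lat] (c) at (4,0) {$c$};
\node[lat] (b) at (6,0) {$b$};
\node[lat] (s) at (4,1.3) {$s$};
\draw[->] (t)--(a); \draw[->] (a)--(c); \draw[->] (c)--(b);
\draw[->] (s)--(a); \draw[->] (s)--(b);
\draw[->,dashed] (c) to[bend left=35] (a);
\end{tikzpicture}
\caption{A latent DAG (solid edges). Each latent has one observed child of its own, not drawn. Our test returns the solid edges together with the dashed one, which appears because $a$ is the only parent of $c$. Exactly one intervention separates $a$ from $b$, although they are not adjacent (Example~\ref{ex:five}).}
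\label{fig:five}
\end{figure}

\subsection{Contributions}

We prove both parts of the theorem under its original hypotheses (Theorem~\ref{thm:main}). The only outside facts used are textbook descriptions of $d$-separation.
\begin{enumerate}
\item The bipartite graph is the list of maximal cliques of a single graph (Proposition~\ref{prop:bip}). This step needs neither maximality of the model nor replaceable subsets.
\item One neighborhood test gives the latent skeleton and all identifiable orientations together (Proposition~\ref{prop:test}). There is no algorithm to analyze, and covered edges, compelled edges and CPDAGs play no part.
\item Non-orientability follows from the fact that reversing an isolated edge does not affect any collider. We also check that the reversed model is again maximal, so the ambiguity occurs within the class covered by the theorem.
\end{enumerate}
The second item is not a condensed form of the original argument. That argument treats two latents as adjacent when exactly one target separates them, which gives a false edge in Figure~\ref{fig:five}.

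\subsection{Related work}

\paragraph{Latent interventions.}
The theorem and its definitions are due to \citet{jiang2023}, and we know of no other proof of it. We keep their plan of finding the bipartite graph first. The elementary facts \eqref{eq:anc} and \eqref{eq:clique} below, their use to tell child sets apart, and the exchange of two targets in part (b) also come from that paper. We reprove everything we use.

\paragraph{Marginal independence.}
\citet{markham2020} represent latents by cliques of the dependency graph. They also observe that this graph determines the $d$-separations among the observed variables, which is the content of Lemma~\ref{lem:max}. For one fully observed distribution, orienting edges by inclusion of neighborhoods goes back to \citet{pearl1994}, and \citet[Section~4.1]{textor2015} show that it yields the edge-maximal DAGs. \citet{markham2022} use source ancestors to decide which edges can be inserted without changing marginal independence. Proposition~\ref{prop:test} carries these ideas over to an unlabeled family of interventions.

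\paragraph{Edge reversals.}
The induction in Lemma~\ref{lem:rev}, which reverses an earliest edge on which two DAGs disagree, follows the method of \citet{chickering1995}.

\section{Preliminaries}

Let $G$ be a finite DAG whose vertices are split into a nonempty observed set $X$ and a latent set $H$, with $m=|H|$. We write $\pa(v)$ and $\an(v)$ for the parents and ancestors of $v$ in $G$. \emph{Every vertex counts as its own ancestor.} A source is a vertex without parents.

A path is active given $C$ if each of its colliders is an ancestor of a member of $C$ and its other vertices lie outside $C$. Disjoint sets $A,B$ are $d$-separated by $C$ if no such path joins them. Let $\T(G)$ be the set of these triples $\langle A,B,C\rangle$, let $\T_X(G)$ be its restriction to subsets of $X$, and let $\T(P)$ be the set of conditional independence (CI) relations of a distribution $P$. We use two standard facts. First, distinct vertices are $d$-connected given $\emptyset$ exactly when they have a common ancestor, or equivalently descend from a common source. Second, $A$ and $B$ are $d$-connected given $C$ exactly when they are joined by a walk, with repetitions allowed, whose colliders lie in $C$ and whose non-colliders lie outside $C$ \citep{shachter1998,koster2002}.

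\paragraph{Interventions.}
A target $I$ is either $\emptyset$ or a singleton $\{h\}\subseteq H$, which we abbreviate to $h$. Deleting the edges into $I$ gives the graph $G^{(I)}$. The corresponding distribution is $P^{(I)}$, and $\I$ is the family of targets. We write
\[
u\sim_I v \quad\text{if $u$ and $v$ have a common ancestor in $G^{(I)}$.}
\]
In $G^{(h)}$ the vertex $h$ is a source and keeps all its descendants. Hence
\begin{equation}\label{eq:anc}
h\sim_h v \iff h\in\an(v).
\end{equation}

\paragraph{Measurement models.}
We call $G$ a measurement model if no edge leaves $X$. It then consists of a latent DAG $G_H$ and a bipartite graph $G_B$ from $H$ to $X$. The latter is described by the sets $S_h$ of observed children of the latents $h$. The undirected dependency graph (UDG) $D^I$ has vertex set $X$ and joins two variables when they are marginally dependent under $P^{(I)}$.

\section{Main result}

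The data are the observed marginals $\{P_X^{(I)}\}_{I\in\I}$, given as a set without labels or multiplicities. We use them only through the set of UDGs
\[
\D=\{D^I: I\in\I\}.
\]
The assumptions and definitions of this section are those of \citet{jiang2023}, in our notation.

\subsection{Assumptions}

\begin{assumption}[Graphical conditions]\label{as:gr}
For every $I\in\I$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\T(G^{(I)})\subseteq\T(P^{(I)})$;
\item if distinct $x,y\in X$ are independent under $P^{(I)}$, then $x\not\sim_I y$;
\item if $a,b\in H$ and $a\not\sim_I b$, then $x\not\sim_I y$ for some $x\in S_a$ and $y\in S_b$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Complete family of targets]\label{as:all}
$\I=\{\emptyset\}\cup\{\{h\}:h\in H\}$.
\end{assumption}

Both assumptions are in force from now on. By (a) and (b), distinct $x,y\in X$ are adjacent in $D^I$ exactly when $x\sim_I y$. Consequently, for all $a,b\in H$,
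\begin{equation}\label{eq:clique}
a\sim_I b \iff S_a\cup S_b \text{ is a clique of } D^I .
\end{equation}
Indeed, a common ancestor of $a$ and $b$ is an ancestor of all of $S_a\cup S_b$, and the converse is (c).

\subsection{Maximality}

\begin{definition}[Maximal measurement model]\label{def:max}
A measurement model $G$ satisfying Assumption~\ref{as:gr} is \textbf{maximal} if every observed variable has a parent and no measurement model $G^+\supsetneq G$ on the same vertices satisfies Assumption~\ref{as:gr} and has $\{\T_X(G^{+(I)})\}_{I\in\I}=\{\T_X(G^{(I)})\}_{I\in\I}$.
\end{definition}

Here $G^+$ is tested against the same distributions as $G$. Allowing it distributions of its own gives the same notion (Remark~\ref{rem:max}). The condition on $\T_X$ turns out to hold automatically:

\begin{lemma}\label{lem:max}
If $G$ is maximal and a measurement model $G^+\supseteq G$ on the same vertices satisfies Assumption~\ref{as:gr}, then $G^+=G$.
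\end{lemma}

\subsection{Imaginary subsets and isolated edges}

\begin{definition}[Imaginary subset]\label{def:imag}
A set $X'\subseteq X$ is \textbf{valid} if it is a clique of every $D^I$. It is \textbf{maximal valid} if, in addition, no valid $X''\supsetneq X'$ lies in all those maximal cliques of the graphs $D^I$ that contain $X'$. An \textbf{imaginary subset} is a maximal valid set contained in no $S_h$.
\end{definition}

\begin{definition}[Isolated edge]
An edge $a\to b$ is \textbf{isolated} if $\pa(a)=\emptyset$ and $\pa(b)=\{a\}$. Two DAGs are \textbf{isolated equivalent} if one can be turned into the other by repeatedly reversing an edge that is isolated in the current graph.
\end{definition}

\subsection{Identifiability of the causal graph}

\begin{theorem}[{\citealp[Theorem~3.4]{jiang2023}}]\label{thm:main}
Let $G$ be a maximal measurement model for which Assumptions~\ref{as:gr} and~\ref{as:all} hold.
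\begin{enumerate}[label=(\alph*)]
\item If there are no imaginary subsets, then $\D$ determines $m$, $G_B$, and $G_H$ up to isolated edges. That is, any other model that meets these hypotheses and has the same $\D$ has, after renaming its latents, the same bipartite graph and an isolated equivalent latent DAG.
\item CI information cannot orient an isolated edge $a\to b$ of $G_H$. Precisely, let $G'$ be $G$ with this edge reversed, and let $\pi$ exchange the targets $a$ and $b$. Then
\[
\T(G'^{(\pi I)})=\T(G^{(I)})\qquad\text{for all } I\in\I .
\]
Moreover, with $P'^{(\pi I)}=P^{(I)}$, the model $G'$ satisfies Assumption~\ref{as:gr}, is maximal, and has the same imaginary subsets as $G$.
\end{enumerate}
\end{theorem}

\begin{remark}
``Up to isolated edges'' must refer to isolated equivalence, as defined in \citet[Section~5.1]{jiang2023}, because one reversal can make another edge isolated. The narrower claim that every edge not isolated in $G$ itself can be oriented is false, even given the full distributions (Example~\ref{ex:chain}).
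\end{remark}

Section~\ref{sec:bip} recovers $G_B$ and Section~\ref{sec:lat} recovers $G_H$. The complete proofs are in Appendices~\ref{app:bip}--\ref{app:b}.

\section{Identifying the bipartite graph}\label{sec:bip}

No latent intervention can separate two children of the same latent. We therefore keep only the edges common to all UDGs, and set $D^*=\bigcap_{D\in\D}D$.

\begin{proposition}\label{prop:bip}
If there are no imaginary subsets, then $h\mapsto S_h$ is a bijection from $H$ onto the maximal cliques of $D^*$. In particular, $\D$ determines $m$ and $G_B$.
\end{proposition}

\section{Identifying the latent DAG}\label{sec:lat}

This section takes $G_B$ as known and assumes nothing about imaginary subsets.

\subsection{The neighborhood test}

For $h\in H$ let $N_I(h)=\{k\in H:k\sim_I h\}$. This set always contains $h$.

\begin{definition}[Neighborhood test]
For distinct $a,b\in H$, write $a\Rightarrow b$ if the inclusion $N_I(a)\subseteq N_I(b)$ fails for at most one $I\in\I$.
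\end{definition}

Although the test counts targets, it can be carried out on unlabeled data.

\begin{lemma}\label{lem:data}
The relation $\Rightarrow$ is determined by $\D$ and $G_B$.
\end{lemma}

The next statement is the main step.

\begin{proposition}\label{prop:test}
If $G$ is maximal, then $a\Rightarrow b$ if and only if $a\to b$ is an edge of $G_H$ or $\pa(a)=\{b\}$.
\end{proposition}

\subsection{Isolated equivalence}

For a DAG $K$, let $\widehat K$ be $K$ together with the reverse of every edge whose head has no other parent. Proposition~\ref{prop:test} says that the relation $\Rightarrow$ is exactly $\widehat{G_H}$. It remains to see how much this graph forgets.

\begin{lemma}\label{lem:rev}
If two DAGs $K,K'$ satisfy $\widehat K=\widehat{K'}$, then they are isolated equivalent.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The set $\D$ determines $m$ and $G_B$ by Proposition~\ref{prop:bip}. It then determines $\widehat{G_H}$ by Lemma~\ref{lem:data} and Proposition~\ref{prop:test}. Now apply Lemma~\ref{lem:rev}.
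\end{proof}

\begin{remark}
The reconstruction is explicit. The one-way edges of $\widehat{G_H}$ are edges of $G_H$. The two-way edges come from the vertices with exactly one parent, so they form a forest, and $G_H$ directs each tree away from a root. If a one-way edge enters a tree, its head is the root. Otherwise the root is a source, and isolated reversals can move it to any vertex of the tree.
\end{remark}

\section{Conclusion}

The theorem of Jiang and Aragam reduces to two operations on the dependency graphs: intersect them to find the latents, and compare neighborhoods to find the edges. Each structural hypothesis has one job in part (a). The absence of imaginary subsets rules out spurious cliques, and maximality ensures that an edge which could be added unnoticed is already present.

\begin{thebibliography}{9}

\bibitem[Chickering(1995)]{chickering1995}
D.~M. Chickering.
A transformational characterization of equivalent Bayesian network structures.
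In \emph{Uncertainty in Artificial Intelligence}, 1995.

\bibitem[Jiang and Aragam(2023)]{jiang2023}
Y.~Jiang and B.~Aragam.
Learning nonparametric latent causal graphs with unknown interventions.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2306.02899.

\bibitem[Koster(2002)]{koster2002}
J.~T.~A. Koster.
Marginalizing and conditioning in graphical models.
\emph{Bernoulli}, 8(6):817--840, 2002.

\bibitem[Markham and Grosse-Wentrup(2020)]{markham2020}
A.~Markham and M.~Grosse-Wentrup.
Measurement dependence inducing latent causal models.
In \emph{Uncertainty in Artificial Intelligence}, 2020. arXiv:1910.08778.

\bibitem[Markham et~al.(2022)]{markham2022}
A.~Markham, D.~Deligeorgaki, P.~Misra, and L.~Solus.
A transformational characterization of unconditionally equivalent Bayesian networks.
In \emph{Probabilistic Graphical Models}, 2022. arXiv:2203.00521.

\bibitem[Pearl and Wermuth(1994)]{pearl1994}
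J.~Pearl and N.~Wermuth.
When can association graphs admit a causal interpretation?
In \emph{Selecting Models from Data: Artificial Intelligence and Statistics IV}. Springer, 1994.

\bibitem[Shachter(1998)]{shachter1998}
R.~D. Shachter.
Bayes-Ball: The rational pastime.
In \emph{Uncertainty in Artificial Intelligence}, 1998.

\bibitem[Textor et~al.(2015)]{textor2015}
J.~Textor, A.~Idelberger, and M.~Li\'skiewicz.
Learning from pairwise marginal independencies.
In \emph{Uncertainty in Artificial Intelligence}, 2015. arXiv:1508.00280.

\end{thebibliography}

\appendix

\section{Proofs for maximality and the bipartite graph}\label{app:bip}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
It suffices to show that, under Assumption~\ref{as:gr}, $\T_X(G^{(I)})$ is a function of $D^I$. We claim that for disjoint $A,B,C\subseteq X$, the sets $A$ and $B$ are $d$-connected given $C$ exactly when $D^I$ has a path from $A$ to $B$ with all inner vertices in $C$.

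Cut a $d$-connecting walk at its colliders. The two ends of each piece have a common ancestor, so they are equal or adjacent in $D^I$. This gives the path. Conversely, replace each edge $xy$ of such a path by a walk $x\leftarrow\cdots\rightarrow y$ through a common ancestor. Observed vertices have no children, so the inserted vertices are latent non-colliders and the inner vertices of the path become colliders. The resulting walk is $d$-connecting.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bip}]
The valid sets are the cliques of $D^*$, and each $S_h$ is one. A maximal clique of $D^*$ has no valid proper superset, so it is maximal valid. As it is not imaginary, it lies in some $S_h$, and therefore equals $S_h$.

Given distinct latents, name them $a,b$ so that $b\notin\an(a)$. By \eqref{eq:anc} and \eqref{eq:clique}, $S_a\cup S_b$ is not a clique of $D^b$, so neither set contains the other. Thus the sets $S_h$ are distinct, and a maximal clique containing $S_h$ can only be $S_h$ itself.
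\end{proof}

\section{Proofs for Section~\ref{sec:lat}}\label{app:lat}

\begin{proof}[Proof of Lemma~\ref{lem:data}]
By \eqref{eq:clique}, $D^I$ and $G_B$ determine every $N_I(h)$. So we only need to know how many targets produce each member of $\D$. The largest member is $D^\emptyset$. Any other member is $D^h$ for some $h$ that has a parent $p$. Then $p\sim_I h$ for all $I\ne h$, while $p\not\sim_h h$ by \eqref{eq:anc}. By \eqref{eq:clique}, no other target produces $D^h$. Hence each member other than the largest arises exactly once, and the rest of the $m+1$ targets give the largest.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Suppose that $a\to b$ and $I\neq b$, or that $\pa(a)=\{b\}$ and $I\ne a$. In both cases every source of $G^{(I)}$ that reaches $a$ also reaches $b$, so $N_I(a)\subseteq N_I(b)$. This proves the ``if'' direction. Now assume $a\Rightarrow b$.

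\medskip\noindent\emph{Case 1: $b\in\an(a)$.}
Then $a\notin N_a(b)$ by \eqref{eq:anc}, so the inclusion fails at $I=a$ and holds at every other target. Let $p$ be any parent of $a$; there is at least one. For $I\ne a$ we have $p\in N_I(a)\subseteq N_I(b)$. By \eqref{eq:anc}, the target $I=p$ gives $p\in\an(b)$, and the target $I=b$ gives $b\in\an(p)$. Hence $p=b$, and $\pa(a)=\{b\}$.

\medskip\noindent\emph{Case 2: $b\notin\an(a)$.}
Then $a\notin N_b(b)$ by \eqref{eq:anc}, so the inclusion fails at $I=b$ and holds at every other target. The graph $G^+=G\cup\{a\to b\}$ is acyclic. We claim that it has the same relations $\sim_I$ as $G$ on all of $X\cup H$.

For $I=b$ the two intervention graphs coincide. Let $I\ne b$, and let $s$ be a source of $G^{+(I)}$, hence also of $G^{(I)}$. If a directed path from $s$ uses the edge $a\to b$, then $s\in N_I(a)\subseteq N_I(b)$. Being a source, $s$ is then an ancestor of $b$ already in $G^{(I)}$, and the path can be rerouted within $G^{(I)}$. So $s$ has the same descendants in both graphs. Vertices with a common ancestor descend from a common source, and the claim follows.

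By the claim, $G^+$ satisfies Assumption~\ref{as:gr}(b) and (c). It satisfies (a) because adding an edge creates no $d$-separation. Lemma~\ref{lem:max} gives $G^+=G$, so $a\to b$ is an edge of $G_H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rev}]
The two DAGs have the same skeleton, and we induct on the number of edges that they orient differently. If $K\ne K'$, choose such an edge $a\to b$ of $K$ with $a$ as early as possible in a topological order of $K$.

The edge $a\to b$ lies in $\widehat{K'}$ but not in $K'$, so $\pa_{K'}(a)=\{b\}$. Symmetrically, $\pa_K(b)=\{a\}$. By the choice of $a$, a parent of $a$ in $K$ would also be a parent of $a$ in $K'$. It would thus equal $b$, which is impossible. So $a\to b$ is isolated in $K$.

Reversing this edge makes $b$ a source and so creates no cycle. It changes only the parent sets of $a$ and $b$. Both before and after the reversal, these two sets contribute exactly the edges $a\to b$ and $b\to a$ to $\widehat K$. Hence $\widehat K$ is unchanged, and there is one disagreement fewer.
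\end{proof}

\section{Non-orientability of isolated edges}\label{app:b}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $I=b$ we have $G'^{(\pi I)}=G^{(I)}$. For every other $I$, these two graphs differ only in the direction of the edge between $a$ and $b$. No edge enters $\{a,b\}$ from outside, so in neither graph can $a$ or $b$ be a collider or a descendant of one. Every path therefore has the same colliders, with the same descendants, in both graphs. This proves $\T(G'^{(\pi I)})=\T(G^{(I)})$.

The sets $S_h$ and $\D$ are also unchanged. Hence $G'$ satisfies Assumption~\ref{as:gr} for $P'$ and has the same imaginary subsets. So far we have not used maximality.

Finally, let $G^+\supseteq G'$ be a measurement model on the same vertices that satisfies Assumption~\ref{as:gr} for $P'$. If $p\to q$ is a latent edge of $G^+$, then $S_p\cup S_q$ is a clique in the UDG of $P'^{(p)}$. By \eqref{eq:anc} and \eqref{eq:clique} applied to $G'$, the vertex $p$ is an ancestor of $q$ in $G'$. Thus $b\to a$ is still isolated in $G^+$. Reversing it gives a supergraph of $G$ which, by the argument above, satisfies Assumption~\ref{as:gr} for $P$. That supergraph is $G$ by Lemma~\ref{lem:max}. So $G^+=G'$, and $G'$ is maximal.
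\end{proof}

\section{Discussion and examples}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

In both examples, each latent $h$ has a single observed child $x_h$, with $\pa(x_h)=\{h\}$. The equations are linear with positive coefficients and nondegenerate Gaussian noise, and each intervention redraws its target from its observational marginal. Two variables are then correlated exactly when they have a common ancestor, and $x_g\sim_I x_h$ exactly when $g\sim_I h$. So Assumption~\ref{as:gr} holds. By \eqref{eq:anc}, $D^*$ has no edges, so there are no imaginary subsets.

A supergraph satisfying Assumption~\ref{as:gr} must induce the same UDG under every target. It cannot contain $g\to x_h$ with $g\ne h$, since $D^*$ has no edges. It can contain $g\to h$ only if $g\in\an(h)$, as the target $g$ shows. To check maximality we need only exclude these last edges.

\begin{example}[Reversals must be iterated]\label{ex:chain}
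The chain $h_1\to h_2\to h_3$ is maximal, since the target $h_2$ excludes $h_1\to h_3$. Its edge $h_2\to h_3$ is not isolated, but becomes isolated once $h_1\to h_2$ is reversed. Hence $h_3\to h_2\to h_1$ is in the same class. With the same observational law $p$, both chains generate the same set of latent distributions,
\[
p(h_1,h_2,h_3),\qquad p(h_1)\,p(h_2,h_3),\qquad p(h_1,h_2)\,p(h_3),
\]
so no method can orient the edge between $h_2$ and $h_3$. In particular, an edge that varies within the class need not be isolated in every member, contrary to \citet[Lemma~F.9]{jiang2023}.
\end{example}

\begin{example}[Counting separations does not give the skeleton]\label{ex:five}
Let $G_H$ have the edges $t\to a\to c\to b$, $s\to a$ and $s\to b$, as in Figure~\ref{fig:five}. The edges that might be added are $s\to c$, $t\to c$, $t\to b$ and $a\to b$. The target $a$ separates the endpoints of the first three. The target $c$ separates $t$ from $b$, and adding $a\to b$ would connect them. So the model is maximal.

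The pair $a,b$ is connected through $c$ under the target $a$, and through $s$ under the targets $\emptyset,s,t,c$. Only the target $b$ separates it, yet $a$ and $b$ are not adjacent. This contradicts \citet[Lemma~E.5]{jiang2023}, according to which every nonadjacent pair is separated by two targets, and their Algorithm~1 reports an edge between $a$ and $b$. The neighborhood test rejects $a\Rightarrow b$, because the inclusion fails at $I=b$ and again at $I=c$, where $t\in N_c(a)\setminus N_c(b)$.
\end{example}

\begin{remark}\label{rem:max}
Suppose that the graph $G^+$ in Definition~\ref{def:max} satisfies Assumption~\ref{as:gr} only for distributions of its own. Its UDGs $D_+^I\supseteq D^I$ still form the set $\D$, so the largest members agree: $D_+^\emptyset=D^\emptyset$. If $h$ is a source of $G$, then $D^\emptyset=D^h\subseteq D_+^h\subseteq D_+^\emptyset$. If $h$ has a parent $p$ in $G$, then $S_p\cup S_h$ is a clique of $D_+^I$ for all $I\ne h$ but not of $D^h$, which forces $D^h=D_+^h$. So the UDGs agree target by target, and $G^+$ satisfies Assumption~\ref{as:gr} for the original distributions too.
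\end{remark}

\end{document}
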